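# Weisfeiler and Leman Go on Tour: When Local Message Passing Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce $r$-tour Weisfeiler-Leman ($r$-tWL), which colors every tuple of nodes lying on a closed walk of length at most $r$. On graphs of bounded degree, one round has linear cost. We prove that $r$-tWL with $r=O(\ell)$ is a complete invariant for planar graphs whose cycle space is generated by cycles of length at most $\ell$, and that this order of $r$ is optimal. We then determine all minor-closed classes on which local computation suffices. If a class excludes a shallow vortex grid, the same completeness holds for its graphs of bounded degree. Otherwise every local refinement, including every level of loopy WL, fails on subcubic members with $\ell=8$. In particular, completeness holds for $K_7$-minor-free graphs and fails for $K_8$-minor-free graphs.

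## 1 Introduction

Message passing neural networks scale well because they compute locally, but they separate no more graphs than the Weisfeiler-Leman test 1-WL (Xu et al., 2019; Morris et al., 2019). Higher-order tests are far stronger. A fixed dimension identifies all planar graphs, and more generally all graphs that exclude a fixed minor (Grohe, 2017). These tests store colors for tuples of arbitrarily distant nodes, so their cost is at least quadratic even on the sparsest inputs.

Paolino et al. (2024) proposed a local alternative. Their $r$-loopy test ($r$-$\ell$WL) lets a node read the colors along the short cycles through it. It counts these cycles and performs well on molecules, and its hierarchy is not bounded by any $k$-WL. Their motivating graphs have small degree, are nearly planar, and are built from small rings. This suggests a basic question: *on such graphs, does local computation lose any expressivity at all?*

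We formalize "built from small rings" by the *loop length*, the length of the longest cycle in a minimum cycle basis. Fullerenes and benzenoids have loop length six, although their cycles can be arbitrarily long and their treewidth is unbounded.

**Main Contributions.** We define a local test, $r$-tWL, that keeps colors on short loops instead of pooling them into nodes. For a planar graph of loop length $\ell$, the color of a single node at level $O(\ell)$ determines its component among all such graphs. The test is given no embedding or decomposition. The same holds for bounded treewidth, and the level is optimal up to a constant factor (Theorem 1, Proposition 3).

Our main result is a dichotomy for all minor-closed classes (Theorem 2). Under bounded degree and loop length, a complete local refinement always exists exactly when the class is *vortex-free*. The boundary is the one that Thilikos and Wiederrecht (2024) found for counting perfect matchings in polynomial time. We also show that colors on tuples are needed: no node-based local refinement, such as $r$-$\ell$WL, achieves the positive result (Proposition 2).

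## 2 Related Work

Kiefer et al. (2019) bounded the WL dimension of planar graphs by three, and García et al. (2026) lowered it to two, in the folklore numbering. These results and Grohe's use global tuples. We borrow from Kiefer et al. the idea of proving rigidity through Tutte's spring embedding.

Refinements on nearby or connected tuples were proposed by Morris et al. (2022) and Zhao et al. (2022), and refinements on rings by Bodnar et al. (2021). Our test is a convenient member of this family; the new content is the completeness theory. The closest result of that kind we know is by Chen et al. (2025), who show that $k$-hop subgraph GNNs are universal on connected graphs with no cycle longer than $2k+1$. That hypothesis bounds both treewidth and loop length, and it excludes large fused ring systems. Dimitrov et al. (2023) obtain a complete planar architecture by supplying a global decomposition and embedding codes.

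The link between local computation and coverings goes back to Angluin (1980). Georgakopoulos (2017) and de la Salle and Tessera (2019) study when an infinite vertex-transitive graph covers every graph with the same large balls. We use their principle of continuing local isomorphisms along paths. Here there is no transitivity, the radius must be uniform over a class, and continuation need not be unique.

## 3 Preliminaries

Graphs are finite and simple. They may carry node labels, which all isomorphisms and coverings preserve. For a node set $X$, let $N(X)$ be its neighbors outside $X$, and let $B_\rho(X)$ be the nodes within distance $\rho$ of $X$. Diameters of sets are measured in the whole graph. We write $X+y$ for $X\cup\{y\}$.

### 3.1 Graph Invariants and Local Refinements

An invariant is *complete on a class* if it separates all non-isomorphic members. It is *more powerful* than another if it separates every pair that the other does. A graph $G$ *covers* $H$ if some surjection $f:V(G)\to V(H)$ maps each $N(v)$ bijectively onto $N(f(v))$.

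**Definition 1.** A *local refinement of radius $\rho$* colors the tuples of at most $\rho$ nodes that have diameter at most $\rho$, starting from their labels. The new color of a tuple $\mathbf x$ is a function of the isomorphism type of $G[B_\rho(\mathbf x)]$, with $\mathbf x$ marked and all tuples inside carrying their current colors. The output is the multiset of colors after any number of rounds. The refinement is *node-based* if it colors only single nodes.

Every $r$-$\ell$WL, with or without atomic types, is a node-based local refinement.

### 3.2 Loops and Vortices

The *cycle space* of $G$ is the $\mathbb F_2$-span of the edge sets of its cycles.

**Definition 2.** The *loop length* $\lambda(G)$ is the least $\ell\ge3$ such that the cycles of length at most $\ell$ generate the cycle space. For a class $\mathcal C$, let $\mathcal C(\Delta,\ell)$ consist of its members of maximum degree at most $\Delta$ and loop length at most $\ell$.

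In a tree decomposition $(T,\beta)$, the *adhesion sets* are the intersections of adjacent bags. The *torso* at $t$ is $G[\beta(t)]$ with the adhesion sets at $t$ turned into cliques.

**Definition 3.** The *shallow vortex grid* $\mathrm{SV}_k$ is the Cartesian product of a cycle $x_1\cdots x_{4k}$ with a $k$-node path. In the first copy of the cycle, the edges $x_{4i+1}x_{4i+3}$ and $x_{4i+2}x_{4i+4}$ are added for $0\le i<k$. A minor-closed class is *vortex-free* if it omits some $\mathrm{SV}_k$.

Classes of bounded treewidth or bounded genus are vortex-free. We use the following structure theorem.

**Fact 1** (Thilikos and Wiederrecht, 2024, Theorem 7). For every vortex-free class there is an $\alpha$ such that each member has a tree decomposition in which every torso has Euler genus at most $\alpha$ after deleting at most $\alpha$ nodes.

## 4 Tour Weisfeiler-Leman Algorithm

**Definition 4.** For a nonempty node set $X$, let $\operatorname{tour}(X)$ be the length of a shortest closed walk that visits all of $X$. We call $X$ an *$r$-set* if $\operatorname{tour}(X)\le r$. A tuple of distinct nodes is *admissible* if its entries form an $r$-set.

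The value $\operatorname{tour}(X)$ depends only on the distances within $X$. Nonempty subsets of $r$-sets are $r$-sets.

**Definition 5.** The *$r$-tour Weisfeiler-Leman test* colors the admissible tuples $\mathbf x=(x_1,\dots,x_k)$. The color $c_r^{(0)}(\mathbf x)$ records the labels and pairwise distances of the entries. The update is

$$c_r^{(t+1)}(\mathbf x)=\mathrm{HASH}\Big(c_r^{(t)}(\mathbf x),\ \big(c_r^{(t)}(\mathbf x_{-i})\big)_{i=1}^k,\ \{\!\{c_r^{(t)}(\mathbf x,y)\mid(\mathbf x,y)\text{ admissible}\}\!\}\Big).$$

Here HASH is injective, $\mathbf x_{-i}$ omits the $i$-th entry, and the middle argument is dropped when $k=1$.

Two tuples *have the same color* if their colors agree in every round. The graph invariant is the multiset of colors of single nodes.

## 5 Expressivity of $r$-tWL

All proofs are in the appendices.

### 5.1 Comparison with Local Refinements

The hierarchy exhausts local computation on graphs of bounded degree.

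**Proposition 1.** On graphs of maximum degree at most $\Delta\ge2$, the test $r$-tWL with $r\ge2\Delta^{2\rho+1}$ is more powerful than every local refinement of radius $\rho$.

Pooling into nodes loses information even on very thin graphs.

**Proposition 2.** There is a class of labeled graphs of bounded degree, bounded pathwidth and loop length at most four on which no node-based local refinement is complete.

### 5.2 Isomorphism Expressivity

**Definition 6.** An *$\ell$-bead* is a set of at most $\ell$ nodes that induces a connected subgraph of $G$. A tree decomposition is *$(q,\ell)$-planar* if each torso becomes planar after deleting a set covered by at most $q$ $\ell$-beads.

**Theorem 1.** There is a function $\gamma(q)=2^{O(q+1)}$ with the following property. Let $G$ be connected, with $\lambda(G)\le\ell$ and a $(q,\ell)$-planar decomposition. Let $H$ be any connected graph and $r\ge\gamma(q)\ell$. If a node of $G$ and a node of $H$ have the same $r$-tWL color, then $G$ covers $H$.

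The proof has three parts. Within a planar piece of $G$, four nearby nodes determine their surroundings, so local isomorphisms can be continued along paths. Short loops and planarity make the continuation independent of the path. Finally, short loops force the separators between pieces to have small diameter, which lets the test match the pieces.

**Corollary 1.** There is an absolute constant $\gamma$ such that $\gamma\ell$-tWL is complete on planar graphs of loop length at most $\ell$. The same holds for graphs of treewidth at most $k$, with $\gamma$ depending on $k$. No degree bound is needed.

The linear dependence on the loop length is necessary for every individual graph.

**Proposition 3.** Let $G$ be connected and $4\le2r<\lambda(G)$. Then $G$ has a connected double cover in which every node has the $r$-tWL color of its projection.

### 5.3 Vortices Are the Only Obstruction

**Theorem 2.** Let $\mathcal C$ be a minor-closed class.

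1. If $\mathcal C$ is vortex-free, then for every $\Delta$ there is a $\gamma$ such that $\gamma\ell$-tWL is complete on $\mathcal C(\Delta,\ell)$ for all $\ell\ge3$.
2. Otherwise, for every $r$, the class $\mathcal C(3,8)$ contains two connected non-isomorphic unlabeled graphs on $O(r^2)$ nodes that $r$-tWL does not separate. Hence no local refinement is complete on $\mathcal C(3,8)$.

In the first case, one local test determines every homomorphism count and every subgraph count on $\mathcal C(\Delta,\ell)$, and it is more powerful there than every $k$-WL. In the second case, the two graphs are discs with a thin band attached along the boundary. The band is twisted in one of them, and a gluing of the disc to the band makes all its long cycles sums of short ones.

**Corollary 2.** Let $\mathcal C$ be the class of $K_h$-minor-free graphs. Every $\mathcal C(\Delta,\ell)$ admits a complete local refinement if and only if $h\le7$.

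## 6 Tour Message Passing

Form an auxiliary graph on the admissible tuples, with an edge labeled $i$ from $\mathbf x$ to $\mathbf x_{-i}$. Definition 5 is message passing on this graph. A network with injective aggregation and update functions therefore matches $r$-tWL, by the argument of Xu et al. (2019).

**Computational Complexity.** An $n$-node graph of maximum degree $\Delta$ has at most $n(\Delta r)^{O(r)}$ admissible tuples. For fixed $\Delta$ and $r$, preprocessing and each round take $O(n)$ operations.

**Limitations.** Our constants are large, and the number of rounds may grow with $n$. The results describe what locality permits; we do not claim that the levels used in the proofs are practical.

## 7 Conclusion

On vortex-free graphs of bounded degree built from short loops, local message passing can be maximally expressive. On every other minor-closed class it cannot. We leave open whether the degree bound in Theorem 2 can be removed, and whether $r$-$\ell$WL itself is complete on planar graphs of bounded loop length.

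# Appendix

## A Preparation for Proofs

### A.1 Positions and Types

A *position* is a bijection $\varphi:X\to X'$ between $r$-sets, in the same or different graphs, such that corresponding enumerations have the same color. By induction on rounds, the choice of enumeration does not matter. Since the refinement stabilizes, positions have two properties.

- **(P1)** They preserve labels and distances. They are closed under inverses, composition and restriction to nonempty sets.
- **(P2)** For each position $\varphi$ there is a bijection $g$ from $\{y\mid X+y\text{ is an }r\text{-set}\}$ to the corresponding set for $X'$ such that every $\varphi\cup\{y\mapsto g(y)\}$ is a position.

Conversely, suppose a family of label- and distance-preserving bijections between $r$-sets is closed under restriction and satisfies (P2) within the family. By induction on rounds, it consists of positions.

Fix $\ell\le R\le r/10$, and call a set *small* if its tour is at most $R$. Let $\varphi:X\to X'$ be a position with $\operatorname{tour}(X)\le6R$. The *type* of $y\in B_R(X)$ is the color of $(\mathbf x,y)$, where $\mathbf x$ enumerates $X$. Types in $B_R(X')$ are defined using $\varphi(\mathbf x)$. Each node of $X$ has its own type, shared only with its image.

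We say that $X$ *determines* $x$ if $x$ is the only node of its type in $B_R(X)$. By (P2), this holds exactly when there is a unique $x'$ for which $\varphi\cup\{x\mapsto x'\}$ is a position. We then say that $\varphi$ *forces* $x\mapsto x'$.

**Lemma 1.**

(a) Each type has equally many nodes in $B_R(X)$ and $B_R(X')$.

(b) Nodes of the same type, in either ball, have equally many neighbors of each type. Hence a walk within the ball can be *copied*, with the same sequence of types, from any node that has the type of its first node.

(c) If $\varphi$ forces $x\mapsto x'$, and $y\in B_R(X)$ and $y'\in B_R(X')$ have the same type, then $d(x,y)=d(x',y')$.

(d) Let $X\cup Y\cup\{x\}$ be small, and suppose $X$ determines all of $Y$. Then $\varphi$ together with the forced values on $Y$ is a position. If its restriction to $Y$ forces $x\mapsto x'$, so does $\varphi$.

*Proof.* Adding two nodes of $B_R(X)$ to $X$ gives an $r$-set. Part (a) follows from (P2). For (b) and (c), apply (P2) to the position that matches the two given nodes, and restrict. For (d), $\varphi$ extends to $X\cup Y$, and by (P1) every extension takes the forced values. Any extension of $\varphi$ to $x$ extends further to $Y$. Restricting to $Y+x$ shows that its value at $x$ is $x'$. ∎

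The *sides* of a set $S$ are the components of the graph induced on $B_\ell(S)\setminus S$. Every side contains a neighbor of $S$. A side is *full* if it contains a neighbor of every node of $S$.

**Lemma 2.** Let $\varphi$ be a position on a small set $X\supseteq S$. There is a bijection between the sides of $S$ and those of $\varphi(S)$ such that corresponding sides contain the same types.

*Proof.* Whether a node lies in some side depends only on its type. Suppose two sides, in either ball, contain nodes $y,y'$ of the same type. Copying walks shows that they contain the same types.

They also have the same size. Indeed, take types over the position that additionally matches $y$ with $y'$. By copying walks, membership in the side of $y$, respectively $y'$, depends only on this finer type. Lemma 1(a) then applies.

Group the sides by their sets of types. Different groups have disjoint sets of types, and all sides in a group have one size. By Lemma 1(a), each group has equally many sides in the two balls. ∎

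### A.2 Consequences of Short Loops

In Lemmas 3 and 4, $G$ is connected and $\lambda(G)\le\ell$. A cycle is *short* if its length is at most $\ell$, and a bead is an $\ell$-bead. The parity arguments follow Timár (2007).

A set is *$\ell$-connected* if any two of its nodes are joined within it by steps of distance at most $\ell$. Such a set, if covered by $m$ beads, has diameter at most $2m\ell$, because a shortest chain uses at most two nodes of each bead.

A *flap* is a node set $C$ such that $G[C]$ and $G-C$ are both nonempty and connected.

**Lemma 3.** If $C$ is a flap and $S=N(C)$, then $C\cap B_\ell(S)$ is a single full side of $S$, and $S$ is $\ell$-connected.

*Proof.* The edges between $C$ and $S$ form a minimal nonempty cut. An edge set that meets every short cycle evenly meets every cycle evenly, so it is a cut.

Let $L\subseteq C$ be a side. A short cycle meeting $S$ stays in $B_\ell(S)$, so it meets the set of $L$–$S$ edges evenly. This nonempty set is therefore the whole cut, and $L$ is the only side in $C$.

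If $S$ split into nonempty parts $S_1,S_2$ at distance greater than $\ell$, the $C$–$S_1$ edges would likewise form a smaller nonempty cut. ∎

**Lemma 4.** Let $x,y$ lie in one component of $G-Z$, and let $Q$ be an $x$–$y$ walk in $G$. Suppose $Z\cap V(Q)\subseteq Z_0\subseteq Z$ and $d(Z_0,Z\setminus Z_0)>\ell$. Then $G-Z$ has an $x$–$y$ path inside $V(Q)\cup B_\ell(Z_0)$.

*Proof.* Assume $x\neq y$, and take an $x$–$y$ path $Q'$ in $G-Z$. Write $Q+Q'=\Sigma_0+\Sigma_1$ over $\mathbb F_2$, where $\Sigma_0$ is a sum of short cycles meeting $Z_0$ and $\Sigma_1$ is a sum of short cycles avoiding it.

Consider the edge set $Q+\Sigma_0=Q'+\Sigma_1$. By the first expression, it lies in $V(Q)\cup B_\ell(Z_0)$ and avoids $Z\setminus Z_0$. By the second, it avoids $Z_0$. Its nodes of odd degree are $x$ and $y$, so it contains the required path. ∎

For a graph $Y$ and $U\subseteq V(Y)$, let $Y\langle U\rangle$ be the graph on $U$ in which two nodes are adjacent if some path of $Y$ joins them with no inner node in $U$. The successive visits of a walk to $U$ form a walk in $Y\langle U\rangle$, called its *trace*. For $U'\subseteq U$ we have $Y\langle U\rangle\langle U'\rangle=Y\langle U'\rangle$.

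**Lemma 5.** If a family of cycles generates the cycle space of $Y$, then their traces and the triangles of $Y\langle U\rangle$ generate the cycle space of $Y\langle U\rangle$.

*Proof.* Discard components of $Y$ that miss $U$. Collapse each component $J$ of $Y-U$ onto one of its neighbors. Since $N(J)$ is a clique of $Y\langle U\rangle$, this gives a linear map between the cycle spaces. The image of a closed walk differs from its trace by triangles. Finally, every cycle of $Y\langle U\rangle$ is the trace of a closed walk. ∎

The next lemma passes from sums of cycles to compositions of bijections. It uses the duality between planar cycle bases and minimum cuts (Hartvigsen and Mardon, 1994).

**Lemma 6.** Let $K$ be a planar graph with positive edge weights. Call a cycle *light* if its weight is at most a given bound, and suppose the light cycles generate the cycle space. Assign a set to each node and a bijection between these sets to each directed edge, with reverse edges receiving inverses. If the composition around every light cycle is the identity, the same holds for every closed walk.

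*Proof.* It suffices to treat cycles, so we may assume that $K$ is 2-connected and drawn on the sphere. Call a face *bad* if the composition around it is not the identity. The composition around a cycle is a product of conjugates of those of the faces on one side, each occurring once. Thus we are done if no face is bad. Otherwise at least two faces are bad, and no light cycle has exactly one bad face on a side.

Separating two given faces is a nonzero linear functional on the cycle space, so some light cycle separates them. In the dual graph, consider all minimum-weight cuts between two bad faces. Choose an inclusion-minimal side $\Omega$ among all these cuts. Its cut is a bond, hence a cycle of $K$, and this cycle is light. So $\Omega$ contains two bad faces.

By the lemma of Gomory and Hu (1961), two nodes in a side $\Omega$ of a minimum cut are themselves separated by a minimum cut with one side contained in $\Omega$. This side is smaller than $\Omega$, a contradiction. ∎

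## B Appendix for Section 5.1

*Proof of Proposition 1.* If $\mathbf x$ has diameter at most $\rho$, then $B_\rho(\mathbf x)$ is connected and has at most $\Delta^{2\rho+1}$ nodes. It is therefore an $r$-set. A position $\varphi$ on the entries of $\mathbf x$ extends to this ball. The extension maps it onto $B_\rho(\varphi(\mathbf x))$, since the two balls have equal size by (P2).

The restrictions of the extension are positions. By induction on rounds, positions therefore preserve the colors of the local refinement. In particular, nodes with the same $r$-tWL color start tuples with the same multiset of colors. ∎

*Proof of Proposition 2.* Take the two graphs of Cai et al. (1992) over the $2\times k$ ladder. Each base edge $e$ gives nodes $e_0,e_1$. Each base node $b$ gives a node for every even-parity $0/1$-assignment $s$ to its edges, adjacent to the nodes $e_{s(e)}$. In the twisted graph, one base node uses odd parity. With nodes labeled by their base elements, the graphs are non-isomorphic.

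Add a path $z_1\cdots z_k$ of uniquely labeled nodes. Join $z_i$ to all nodes over column $i$, including its rung, and over the edges from column $i$ to column $i+1$. Degree and pathwidth are bounded. The new edges form a spanning tree whose fundamental cycles have length at most four.

Exchanging $e_0$ and $e_1$ along a base path moves the twist. Doing so along base cycles gives automorphisms, and these are transitive on each label because the ladder is 2-connected. For large $k$, the twist can be moved outside any given ball of radius $\rho$. So any two equally labeled nodes of the two graphs have isomorphic rooted, labeled balls. By induction, the colors of a node-based refinement depend only on the labels. ∎

## C Proof of Theorem 1

### C.1 Preparing the Decomposition

The first lemma uses the lexicographic argument familiar from lean decompositions (Bellenbaum and Diestel, 2002).

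**Lemma 7.** Every tree decomposition of $G$ can be replaced by one in which the torso at each $t$ equals $G\langle\beta(t)\rangle$ and is a subgraph of an original torso.

*Proof.* Among decompositions whose torsos are subgraphs of original torsos, lexicographically minimize the numbers of bags of each size, largest size first. The torso always contains $G\langle\beta(t)\rangle$.

Suppose an adhesion set $S=\beta(t)\cap\beta(t')$ contains nodes $x,y$ that are non-adjacent in $G\langle\beta(t)\rangle$. Let $T'$ be the component of $T-t$ containing $t'$. The nodes outside $S$ in its bags form components of $G-\beta(t)$, none adjacent to both $x$ and $y$. Let $V_x$ consist of $S-y$ and those components adjacent to $x$. Let $V_y$ consist of $S-x$ and the others.

Replace $T'$ by two copies, with bags intersected with $V_x$ and $V_y$ respectively, and join both copies of $t'$ to $t$. This is a tree decomposition, and torsos only shrink. The bag $\beta(t')$ is replaced by two smaller bags. Every other bag of $T'$ is replaced either by two smaller bags, or by itself and a subset of $S\setminus\{x,y\}$, which is smaller than $\beta(t')$. This contradicts minimality. ∎

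Call a graph *polyhedral* if it is planar and 3-connected, has at least five nodes, and has no separating triangle. In such a graph every triangle bounds a face, and there is no $K_4$ subgraph.

**Lemma 8.** After increasing $q$ by seven, the graph $G$ of Theorem 1 has a tree decomposition in which every bag is a disjoint union $A\cup U$ with these properties:

- $A$ together with any three nodes is covered by $q$ beads;
- $U$ is empty, or $P=(G-A)\langle U\rangle$ is polyhedral.

*Proof.* Every planar graph $Q$ has a tree decomposition in which each bag $U$ has at most four nodes or has $Q\langle U\rangle$ polyhedral. To see this, suppose $V(Q)$ is not such a bag. Split $Q$ along a smallest separator if it is not 3-connected, and along a separating triangle otherwise. For the two parts $V_i$, each including the separator, $Q\langle V_i\rangle$ is a smaller planar graph in which the separator is a clique. Decompose both by induction and join bags containing this clique.

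Now apply Lemma 7 to $G$. Delete the planarizing set $A$ from each torso, decompose the remaining graph $(G-A)\langle\beta(t)\setminus A\rangle$ as above, and add $A$ to all resulting bags. Glue these decompositions along the adhesion sets, which are cliques of the torsos. Whenever $|U|\le4$, move $U$ into $A$. ∎

Fix this decomposition. A *patch* is a subset of a bag that is covered by $q$ beads. If $J$ is a component of $G-(A\cup U)$, then $N(J)\cap U$ is a clique of $P$. Hence $N(J)$ is a patch.

Set
$$\sigma=5q\ell,\qquad D^*=10\sigma\cdot31^{4q},\qquad R=10q(2\ell+20D^*),$$
and assume $r\ge10R$. This defines $\gamma$. A set of diameter $d$ covered by $m$ beads has tour at most $m(2\ell+d)$. The sets that we require to be small below are covered by $10q$ beads and have diameter at most $20D^*$, so they are small.

### C.2 Frames Determine Their Surroundings

Fix a bag $A\cup U$ with $U\ne\emptyset$, and a plane embedding of $P$. For each $v\in U$, choose a *frame* $F_v=\{v,u,w,z\}$. Here $u,w,z$ are distinct neighbors of $v$ in $P$, and $u,w$ are consecutive around $v$.

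**Fact 2** (Tutte, 1963; for general weights, Gortler et al., 2006). Map the outer triangle of a 3-connected plane graph to three non-collinear points. Suppose every other node is mapped to a convex combination of its neighbors with positive coefficients. Then the result is a plane straight-line drawing with the same faces.

**Lemma 9.**

(a) Adjacent nodes of $P$ have distance at most $\sigma$ in $G$.

(b) Let $v\in U$ and $\sigma\le\rho\le R-\sigma$. Every small set $X\supseteq F_v\cup(A\cap B_{\rho+\sigma}(v))$ determines all nodes of $U\cap B_\rho(v)$.

*Proof.* (a) Suppose $x,y\in U$ are both adjacent to a component $J$ of $G-(A\cup U)$. Deleting from $P$ the edges inside $N(J)$ leaves it connected, because $P$ is 3-edge-connected and a cut contains at most two edges of a triangle. So $U$ lies in one component of $G-J$. The complement of that component is a flap whose neighborhood contains $x,y$ and lies in $N(J)$. Lemma 3 gives $d(x,y)\le2q\ell$.

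(b) Let $Y$ be the component of $v$ in $G[B_{\rho+\sigma}(v)]-A$. By Lemma 1, it is a union of types over $X$. Put $Q=Y\langle U\cap V(Y)\rangle$, a subgraph of $P$.

*A 3-connected part.* Take $x,y\in U\cap B_\rho(v)$, and let $Z$ consist of $A$ and at most two other nodes of $U$. Since $P$ is 3-connected, $x$ and $y$ are connected in $G-Z$. Apply Lemma 4 to an $x$–$y$ walk inside $B_\rho(v)$, with $Z_0$ the union of the maximal $\ell$-connected subsets of $Z$ that meet the walk. As $(2q+1)\ell\le\sigma$, the resulting path stays in $B_{\rho+\sigma}(v)$.

Thus $U\cap B_\rho(v)$ lies in $Q$, and no two of its nodes are separated in $Q$ by at most two others. Extend it to a maximal set $U'\subseteq V(Q)$ with this property. By (a), $F_v\subseteq U'$.

Every component of $Q-U'$ has at most two neighbors. Otherwise it contains a node with three internally disjoint paths to distinct nodes of $U'$, and this node could be added to $U'$. Consequently $P'=Q\langle U'\rangle=Y\langle U'\rangle$ is 3-connected, and $P$ contains a subdivision of $P'$ in which the edges of $Q[U']$ are not subdivided. In the inherited embedding, $u,v,w$ lie on a common face.

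Let $J$ be a component of $Y-U'$. If $J$ meets $U$, it has at most two neighbors in $Y$. Otherwise its neighbors form a clique of $Q$. In either case, $N_Y(J)$ is a node, an edge or a facial triangle of $P'$.

Add any missing edges among $u,v,w$ inside their common face. Face boundaries of a 3-connected plane graph are induced non-separating cycles. So $uvw$ is now a face, and all earlier facial triangles survive. Take $uvw$ as the outer face.

*Harmonic coordinates.* Let $h:V(Y)\to\mathbb R^2$ send $u,v,w$ to non-collinear points and every other node to the average of its neighbors in $Y$. The solution is unique. By Lemma 1(b), averaging it over types gives another solution. Hence $h$ is constant on types.

On each component $J$ of $Y-U'$, the values of $h$ are convex combinations of those on $N_Y(J)$ with positive coefficients. Substituting them shows that $h|_{U'}$ satisfies the hypothesis of Fact 2.

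Now let $y\in U'\setminus\{u,v,w\}$, and let $y'\neq y$ have the same type. Then $h(y')=h(y)$, so $y'$ lies in a component $J$ of $Y-U'$. No node of the drawing lies in the relative interior of an edge or an inner face. This leaves two cases.

- If $N_Y(J)=\{y\}$, then $y'$ is farther from $v$ in $Y$ than $y$ is. Copying a shortest $y$–$v$ path gives a contradiction.
- If $N_Y(J)=\{u,v,w\}$, then $y$ is joined to $z$ in $Y-\{u,v,w\}$, since faces are non-separating, but $y'$ is not. Copying this path gives a contradiction.

So $X$ determines all of $U'$. ∎

### C.3 Mapping a Bag

From now on, positions go from $G$ to $H$. Some singleton position exists by hypothesis. Since $G$ is connected, (P1) and (P2) give a position on every small set.

**Lemma 10.** Let $A\cup U$ be a bag. Let $\psi$ be a position on a set $S^+$ of diameter at most $\sigma$ that is covered by $3q$ beads. Put $W=A\cup U\cup S^+$. Then $\psi$ extends to a map $f:W\to V(H)$ such that, for each $w\in W$, some position $\chi_w$ forces $x\mapsto f(x)$ for all $x\in W\cap B_{2\sigma}(w)$. The domain of $\chi_w$ contains $w$, is covered by $5q$ beads, and has diameter at most $12D^*$.

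*Proof.* **Step 1: clusters and sheets.** Cover $A\cup S^+$ by at most $4q$ beads that meet it, and choose a center in each. Start with $D=10\sigma$. While two centers are within distance $30D$, discard one and multiply $D$ by $31$.

We end with $D\le D^*$ and centers $a_i$ at pairwise distance greater than $30D$. The *clusters* $A_i=(A\cup S^+)\cap B_D(a_i)$ partition $A\cup S^+$. We may assume $S^+\subseteq A_1$. Define
$$Z_i=(A\cup U)\cap B_{2D}(a_i),\qquad Z=\bigcup_i Z_i,\qquad U_i=U\cap B_{5D}(a_i).$$
The components of $P-Z=(G-Z)\langle U\setminus Z\rangle$ are called *sheets*.

Nodes of sheets are at distance greater than $D$ from $A$. By Lemma 9, the frames at the two ends of an edge of a sheet determine each other. Forcing therefore gives mutually inverse bijections between the positions on these frames, which we call *transport*. Lemma 1(d) yields:

$(*)$ Along a walk in a sheet whose nodes have diameter at most $10D$, a position on the first frame forces all its transports.

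**Step 2: transport is independent of the path.** Write a cycle of $G-Z$ as a sum of short cycles of $G$. Those meeting $Z$ sum to an even subgraph of $G-Z$ inside $B_\ell(Z)$. So the cycle space of $G-Z$ is generated by short cycles and by cycles inside the balls $B_{3D}(a_i)$.

Give an edge $xy$ of $P-Z$ weight $1/|U|$ if both ends lie in one such ball, and weight $d_G(x,y)$ otherwise. By Lemmas 5 and 9(a), the cycles of weight at most $3\sigma$ generate the cycle space of $P-Z$.

Such a cycle has diameter at most $8D$. If it uses no edge of the first kind, its diameter is at most $3\sigma$. Otherwise it stays within $3\sigma$ of one ball $B_{3D}(a_i)$, because it cannot reach another. By $(*)$, transport around it is the identity.

Lemma 6 now applies. Every position on one frame of a sheet $K$ extends to a *section*, that is, a family of positions $\varphi_v$ on $F_v$, for $v\in K$, related by transport along all edges.

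**Step 3: clusters and sheets form a forest.** First, each nonempty $K\cap U_i$ is connected in $K$. To see this, apply Lemma 4 to a walk through $a_i$ inside $B_{5D}(a_i)$, with $Z_0=Z_i$, and take the trace.

Join cluster $i$ to sheet $K$ whenever $K\cap U_i\neq\emptyset$. Suppose this bipartite graph has a cycle through the edge $iK$. Let $\hat K$ be the component of $G-Z$ containing $K$; it contains no other sheet. Let $\delta$ be the set of edges between $\hat K$ and $Z_i$. A short cycle meeting $Z_i$ meets no other $Z_j$, so it meets $\delta$ evenly. Hence every closed walk does.

Follow the bipartite cycle in $G$, moving alternately inside components of $G-Z$ and inside balls $B_{5D}(a_j)$. Only the segment for cluster $i$ can use $\delta$. It has exactly one end in $\hat K$, and it enters or leaves $\hat K$ only through $\delta$. So the closed walk meets $\delta$ oddly, a contradiction.

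**Step 4: consistent choices.** If $U_i=\emptyset$, put $X_i=A_i+a_i$. Otherwise put $X_i=(A_i+a_i)\cup F_{v_i}$ for some $v_i\in U_i$. In the second case, Lemma 9(b) with $\rho=11D$ shows that $X_i$ determines $U\cap B_{6D}(a_i)$. This set contains the frames of all nodes of $U_i$.

Call a position $\xi_i$ on $X_i$ *compatible* with a section of an adjacent sheet $K$ if it forces $\varphi_v$ for some $v\in K\cap U_i$. It then does so for all such $v$, by the connectivity of $K\cap U_i$, by $(*)$ and by Lemma 1(d).

Every $\xi_i$ has a compatible section, by Step 2. Every section has a compatible $\xi_i$: extend $\varphi_v$ to $F_v\cup X_i$ and restrict. We can therefore choose compatible positions and sections throughout the forest, starting with an extension $\xi_1$ of $\psi$. In the other trees of the forest, start arbitrarily.

On $A_i\cup U_i$, let $f$ take the values forced by $\xi_i$. On sheets, put $f(v)=\varphi_v(v)$. These definitions agree on overlaps and cover $W$.

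If $w\in B_{4D}(a_i)$, then $W\cap B_{2\sigma}(w)\subseteq A_i\cup U_i$, and we take $\chi_w=\xi_i\cup\{w\mapsto f(w)\}$. Otherwise $w$ lies in a sheet, and we take $\chi_w=\varphi_w$. In that case each $x\in W\cap B_{2\sigma}(w)$ lies in $U$, and a shortest $w$–$x$ path avoids $Z$. Applying $(*)$ to its trace shows that $\varphi_w$ forces $x\mapsto f(x)$. ∎

### C.4 Mapping a Flap

**Lemma 11.** Let $C$ be a flap whose neighborhood $S$ is covered by two patches. Let $p\in C$ be adjacent to $S$, and let $\psi$ be a position on $S+p$. Let $L'$ be the side of $\psi(S)$ containing $\psi(p)$. Then $\psi|_S$ extends to a label-preserving map $f:C\cup S\to V(H)$ such that:

- **(E1)** for $w\in C$, $f$ maps $N(w)$ bijectively onto $N(f(w))$;
- **(E2)** for $w\in S$, $f$ maps $N(w)\cap C$ bijectively onto $N(f(w))\cap L'$.

*Proof.* We use induction on $|C|$. By Lemma 3, the neighborhood of any flap as in the statement has diameter at most $4q\ell\le\sigma-\ell$.

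**Splitting $C$.** Choose three tree nodes whose bags contain the two patches and $p$, respectively. Let $t$ be their median, and put $W=\beta(t)\cup S\cup\{p\}$. Each component $J$ of $G-\beta(t)$ meets at most one of these three patches, and $N(J)$ is a patch. So the neighborhood of every component of $C\setminus W$ is covered by two patches.

Choose an inclusion-minimal $M\subseteq W\cap C$ containing $p$ such that the components $C_j$ of $C\setminus M$ have this property. Each $C_j$ is a flap. Otherwise, let $C^+$ be the complement of the component of $G-C_j$ that contains the connected set $(V(G)\setminus C)+p$. Then $C^+$ is connected, meets $M$, and satisfies $N(C^+)\subseteq N(C_j)$. Thus $M\setminus C^+$ contradicts minimality.

Apply Lemma 10 with $S^+=S+p$, and keep the resulting map $f$ on $M^+=M\cup S$.

**Recognizing the components.** Let $S'$ be one of the sets $N(C_j)$. It lies in $M^+$, and it meets $M$ because $C$ is connected. Put
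$$M_{S'}=(M^+\cap B_\sigma(S'))\setminus S'.$$
A *pocket* of $S'$ is a full side of $S'$ from which $M_{S'}$ cannot be reached inside $B_\sigma(S')\setminus S'$. An *$H$-pocket* of $S'$ is defined in the same way in $H$, using $f(S')$ and $f(M_{S'})$.

The pockets of $S'$ are exactly the sets $C_j\cap B_\ell(S')$ with $N(C_j)=S'$. These sets are pockets by Lemma 3. Conversely, a pocket $L$ contains a neighbor $y$ of a node of $S'\cap M$. Since $y\notin M^+$, it lies in some $C_j$. By Lemma 3, every node of $N(C_j)$ can be reached from $y$ through $C_j$ within $B_\sigma(S')$. Hence $N(C_j)\subseteq S'$ and $L\subseteq C_j$. Fullness gives $N(C_j)=S'$.

For every $w\in S'$, the position $\chi_w$ forces $f$ on $S'\cup M_{S'}$. Pockets are defined by walks and by distances to these nodes. Lemma 1(b,c) therefore gives:

$(**)$ If $y\in V(G)$ and $y'\in V(H)$ have the same type over $\chi_w$, with $w\in S'$, then $y$ lies in a pocket of $S'$ exactly when $y'$ lies in an $H$-pocket of $S'$.

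**Extending $f$.** For each $S'$, choose one $w\in S'$ and extend $\chi_w$ to $S'$ by its forced values. Lemma 2 and $(**)$ give a bijection between the pockets and the $H$-pockets of $S'$ under which corresponding sides contain the same types.

In the pocket of $C_j$, choose a neighbor $p_j$ of $S'$, and map it to a node of the same type in the corresponding $H$-pocket. Restriction gives a position on $S'+p_j$ that agrees with $f$ on $S'$. Since $p\notin C_j$, induction extends $f$ to $C_j$, with (E1) on $C_j$.

**Checking $M^+$.** Fix $w\in M^+$, and let $g:N(w)\to N(f(w))$ be a bijection preserving types over $\chi_w$. It agrees with $f$ on $N(w)\cap M^+$.

Let $S'\ni w$. By $(**)$, $g$ maps the neighbors of $w$ in pockets of $S'$ onto the neighbors of $f(w)$ in $H$-pockets of $S'$. By (E2) for the smaller flaps, $f$ is a bijection between the same two sets. These sets of neighbors, together with the singletons of $N(w)\cap M^+$, partition $N(w)\cap(C\cup S)$. On each part, $f$ is injective and has the same image as $g$.

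For $w\in M$, this proves (E1). For $w\in S$, Lemma 3 identifies $N(w)\cap C$ with the neighbors of $w$ in the side of $S$ containing $p$. Since $\chi_w$ forces $\psi$ on $S+p$, Lemma 1 shows that $g$ maps this set onto $N(f(w))\cap L'$. This proves (E2). ∎

*Proof of Theorem 1.* Let $v\mapsto v'$ be a position. Every component of $G-v$ is a flap with neighborhood $\{v\}$, and it contains exactly one side of $\{v\}$. Match these sides with those of $\{v'\}$ by Lemma 2, and apply Lemma 11 to each component. The resulting map is bijective on every neighborhood. It is surjective because $H$ is connected. ∎

## D Appendix for Section 5.2

*Proof of Corollary 1.* A single bag is a $(0,\ell)$-planar decomposition of a planar graph. A decomposition of width $k$ is $(k+1,\ell)$-planar.

By Theorem 1, two connected graphs of the class that share a node color cover each other. They then have equal order, so the coverings are isomorphisms. Thus the color of a node determines its component up to isomorphism. The multiset of node colors determines how often each component occurs. ∎

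*Proof of Proposition 3.* Choose an edge set that meets every cycle of length at most $2r$ evenly and some cycle oddly. Form the double cover that changes sheets along these edges. It is connected, and closed walks of length at most $2r$ lift to closed walks.

The projection therefore preserves all distances up to $r$. It maps each ball of radius $r/2$ isometrically onto the corresponding ball. Its restrictions to $r$-sets are closed under restriction and satisfy (P2), so they are positions. ∎

## E Appendix for Section 5.3

### E.1 Proof of Theorem 2, Part 1

Let $G\in\mathcal C(\Delta,\ell)$ be connected. Take $\alpha$ from Fact 1, and put $\ell'=(\alpha\Delta+1)\ell$. We show that $G$ has a $(4\alpha,\ell')$-planar decomposition. The claim then follows as in Corollary 1.

Apply Lemma 7 to the decomposition from Fact 1. Each torso has a set $A$ of at most $\alpha$ nodes whose deletion leaves $Q=(G-A)\langle\beta(t)\setminus A\rangle$, embedded in a surface $\Sigma$ of Euler genus at most $\alpha$.

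First, $\lambda(G-A)\le\ell'$. To see this, restrict the cycle space of $G$ to the at most $\alpha\Delta$ edges incident with $A$. Choose at most $\alpha\Delta$ cycles of length at most $\ell$ whose restrictions form a basis of the image. To each element of the cycle space, add the unique combination of these cycles with the same restriction. This is a linear projection onto the cycle space of $G-A$. It sends each cycle of length at most $\ell$ to an even subgraph with at most $\ell'$ edges, which proves the claim.

By Lemma 5, the cycle space of $Q$ is generated by cycles that are each covered by three $\ell'$-beads. Since $H_1(\Sigma;\mathbb F_2)$ has dimension at most $\alpha$, at most $\alpha$ of them span the homology classes of all cycles of $Q$. Delete their nodes, and call the remainder $Q'$.

A cycle of $Q'$ is disjoint from the chosen cycles, so its intersection number with every cycle of $Q'$ is zero modulo two. The intersection form of a regular neighborhood of $Q'$ therefore vanishes. Every component of this neighborhood is a sphere with holes, so $Q'$ is planar. All deleted nodes, including $A$, are covered by $4\alpha$ $\ell'$-beads. ∎

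### E.2 Proof of Theorem 2, Part 2

**Construction.** Take the square grid with $5r+1$ nodes per side. Its boundary nodes are $v_1,\dots,v_m$, where $m=20r$. Attach paths $v_iu_io_i$, and add the outer cycle $O=o_1\cdots o_m$. Replace each grid node by a cycle whose length is its current degree, giving each incident edge its own node of that cycle. In the resulting plane graph $\Gamma$, all inner faces have length at most eight. Put $I=\Gamma-O$.

Replace $O$ by a double cover, and join $u_i$ to both nodes above $o_i$. In $G_0$, the double cover consists of two $m$-cycles. In $G_1$, it is one $2m$-cycle. Both graphs are connected and subcubic and have $O(r^2)$ nodes. Let $\pi$ denote their projections to $\Gamma$.

**Loop length.** Each edge above $O$ lies on an 8-cycle that uses no other edge above $O$. Adding these cycles reduces any cycle to an element of the cycle space of $I$. That space is generated by inner faces. So both graphs have loop length at most eight.

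**Non-isomorphism.** The nodes on cycles of length at most four are exactly those replacing grid nodes. Their other neighbors are the $u_i$. The remaining nodes induce two components in $G_0$ and one in $G_1$.

**Indistinguishability.** Two nodes of $O$ at distance $d$ in $\Gamma$ are at most $2d$ apart along $O$, as one sees by contracting $\Gamma$ to the grid. A subset of $O$ whose diameter along $O$ is less than $m/3$ lies in a unique shortest arc, its *hull*. Hulls are monotone under inclusion.

For a possibly empty arc $J$, a *$J$-map* is an isomorphism that commutes with $\pi$ between the subgraphs of $G_0$ and $G_1$ above $I\cup J$. Both subgraphs consist of $I$ and two copies of $J$. So $J$-maps exist and extend to longer proper arcs.

Call a map on an $r$-set $X$ of $G_0$ *flat* if it is the restriction of a $J$-map, where $J$ is the hull of $\pi(X)\cap O$. Restrictions of flat maps are flat.

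The nodes of $O$ within distance $r$ of $\pi(X)$ are at most $5r<m/3$ apart along $O$. Extend a given flat map to a map $g$ over their hull. Its domain contains $B_r(X)$, and its range contains $B_r(g(X))$. Hence $g$ and $g^{-1}$ preserve distances in all $r$-sets containing $X$ and $g(X)$, respectively. Its restrictions to the $r$-sets $X+y$ are flat, so $g$ witnesses (P2).

Thus flat maps are positions. Any node of $G_0$ and any node of $G_1$ with the same projection have the same color, so $r$-tWL does not separate the graphs.

**Membership in $\mathcal C$.** It suffices to show that both graphs are minors of a shallow vortex grid. Add to $I$ nodes $a_i',a_i,b_i,b_i'$ and edges
$$u_ia_i,\qquad u_ib_i,\qquad b_ia_{i+1},\qquad b_i'a_{i+1}',$$
with cyclic indices. This graph can be drawn in a disc with the new nodes on the boundary, in the order $a_1',a_1,b_1,b_1',a_2',\dots$.

It is therefore a minor of a sufficiently large cylindrical grid, with these nodes rooted in order at $x_1,x_2,\dots$. Indeed, thicken the drawing, overlay a fine grid, and route the roots to the first cycle by disjoint paths. The additional edges of $\mathrm{SV}_k$ supply $a_i'b_i$ and $a_ib_i'$.

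Contracting these edges gives two nodes adjacent to each $u_i$. They lie on two strands that exchange places at each quadruple. Since $m$ is even, the result is $G_0$. Inserting one more quadruple, with no edges to $I$, exchanges the strands once more and gives a subdivision of $G_1$.

Hence $G_0,G_1\in\mathcal C(3,8)$. Proposition 1 gives the statement about all local refinements. ∎

### E.3 Proof of Corollary 2

The graph $K_7$ is a minor of $\mathrm{SV}_{18}$ (Thilikos and Wiederrecht, 2024). So the class is vortex-free for $h\le7$, and Part 1 applies.

Curticapean and Xia (2022) proved that replacing every outer-face node of a plane graph by two adjacent twins gives a $K_8$-minor-free graph. Both $G_0$ and $G_1$ are subgraphs of the graph obtained in this way from $\Gamma$. The counterexamples above therefore belong to the class for every $h\ge8$. ∎
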